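\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\lm{\lambda}
\def\ox{\bar x}
\def\ow{\bar w}
\def\ov{\bar v}
\def\oz{\bar z}
\def\op{\bar p}
\def\oA{\bar A}
\def\UG{\mathrm{UG}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\argmin}{argmin}

\title{Full Stability without Nondegeneracy in Arbitrarily Parameterized Piecewise Linear-Quadratic Composite Optimization}
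\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize fully stable local minimizers of composite problems whose outer function is convex piecewise linear-quadratic and whose $\mathcal C^2$ data depend on parameters in an arbitrary way. Neither nondegeneracy nor constant rank is assumed. The only qualification is a uniform error bound, which follows from Robinson's constraint qualification and is automatic for finite outer functions. Full stability is shown to be equivalent to finitely many Hessian tests at the reference point together with a first-order condition: the linearized active equations, whenever solvable, have uniformly bounded solutions. We deduce that, for semialgebraic inner mappings and generic parameters, tilt stability already implies full stability, and we specify the characterization for constrained minimax problems.
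\end{abstract}

\noindent{\bf Keywords} variational analysis $\cdot$ piecewise linear-quadratic functions $\cdot$ full stability $\cdot$ nonunique multipliers $\cdot$ minimax problems

\noindent{\bf Mathematics Subject Classification} 49J52 $\cdot$ 90C30 $\cdot$ 90C31

\section{Introduction}

This paper deals with the Lipschitzian behavior of local solutions to the composite problems
\begin{equation}\label{P}
\mathcal P(w,v):\quad\text{minimize }\ \ph(x,w)-\la v,x\ra\ \text{ over }x\in\R^n,\qquad \ph:=\ph_0+\theta\circ\Phi,
\end{equation}
where $\ph_0$ and $\Phi$ are $\mathcal C^2$-smooth in $(x,w)$ and $\theta$ is convex and extended-real-valued. The property under study is {\em full stability} in the sense of Levy, Poliquin and Rockafellar \cite{lpr}. For convex piecewise linear (CPWL) $\theta$, Mordukhovich and Sarabi \cite[Theorem~4.1]{ms} proved that, under a partial {\em nondegeneracy} condition (ND), full stability is equivalent to a composite strong second-order sufficient condition (SSOSC). Condition ND makes the multiplier unique and is not necessary for full stability. Our goal is to remove it while keeping the dependence on $w$ arbitrary.

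Without ND, second-order conditions alone do not give Lipschitz continuity, as Robinson's example \cite{rob} shows. In nonlinear programming (NLP) the usual remedy is to assume both the Mangasarian--Fromovitz (MFCQ) and the constant rank (CRCQ) constraint qualifications. Under these, Ralph and Dempe \cite{rd} derived Lipschitz continuity from SSOSC at all multipliers, and Mordukhovich and Nghia \cite{mn} characterized full stability by a second-order condition imposed on a neighborhood. For {\em canonical} perturbations, Klatte and Kummer \cite{kk} studied Lipschitzian stationary points under MFCQ via strict graphical derivatives. When $w$ is absent, full stability becomes {\em tilt stability} \cite{pr}, which is treated under weak qualifications in \cite{gm15,chn,cty}. The recent characterizations in \cite{br24,mtw} concern primal-dual stability and thus locally unique multipliers.

General criteria that allow degeneracy are the coderivative conditions of \cite{lpr} and the result of Benko and Rockafellar \cite[Theorem~1.2]{br26}. The latter combines strong variational sufficiency with a bound on the graphical derivative of the solution mapping itself. Neither criterion is expressed via $\ph_0$, $\Phi$, and $\theta$.

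Our main result, Theorem~\ref{main}, is a characterization via these data. It covers every convex {\em piecewise linear-quadratic} (CPLQ) function $\theta$ and every $\mathcal C^2$ parameterization, and it assumes only an error bound weaker than Robinson's constraint qualification. Full stability turns out to be equivalent to the combination of
\begin{itemize}
\item a {\em cellwise SSOSC}, which consists of finitely many Hessian tests at the reference point, and
\item a first-order {\em bounded solvability condition} (BSC), which is the exact replacement for ND and CRCQ.
\end{itemize}
The theorem contains \cite[Theorem~4.1]{ms} and removes the constant rank assumption from the setting of \cite{mn}. Examples show that, for general parameterizations, full stability requires neither Robinson's qualification, nor constant rank, nor SSOSC at all multipliers. Both BSC and the list of Hessian tests depend on the data near the reference point. Some such dependence is unavoidable; see Example~\ref{ex1}.

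Section~2 collects the preliminaries. Section~3 introduces BSC and shows that it is precisely what separates uniform quadratic growth from full stability. Section~4 computes the best growth constant, proves the main theorem, and applies it to semialgebraic families. Section~5 treats minimax problems and gives the examples.

Our notation follows \cite{rw}. The closed unit ball is $\B$, the transpose of $A$ is $A^*$, and $c$ is a positive constant that may change from line to line.

\section{Basic Constructions and Preliminaries}

Let $\theta\colon\R^m\to\,]-\infty,\infty]$ be proper and CPLQ: it is convex, and $\dom\theta$ is a finite union of convex polyhedra on each of which $\theta$ is a polynomial of degree at most two. Such a function is lower semicontinuous and is Lipschitzian on bounded subsets of its domain. At every $z\in\dom\theta$ the set $\partial\theta(z)$ is a nonempty polyhedron whose support function is $\theta'(z;\cdot)$; see \cite[Proposition~10.21 and Theorem~8.30]{rw}. As in \cite{ms}, $S(z)$ denotes the subspace parallel to the affine hull of $\partial\theta(z)$.

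Fix a finite partition of $\dom\theta$ into {\em cells} with the following properties. Each cell $F$ is the relative interior of a convex polyhedron, $\cl F$ is a union of cells, and $\theta$ agrees on $\cl F$ with a polynomial $q_F$ of degree at most two. The sign patterns of the affine functions that describe the pieces of $\theta$ give such a partition. Put $Q_F:=\nabla^2q_F$, and let $E_F$ be the subspace parallel to $F$.

The cells are partially ordered by $F\preceq G\iff F\subset\cl G$. If $F\preceq G$, then $E_F\subset E_G$ and the quadratic forms of $Q_F$ and $Q_G$ agree on $E_F$. All points of $\dom\theta$ near a point of $F$ lie in cells $G\succeq F$. A linear inequality valid on $\cl G$ is active either everywhere or nowhere on $F\preceq G$, so $\cl G$ has the same normal cone $N_{F,G}$ at all points of $F$. Define
\begin{equation}\label{D}
D_F(z):=\bigcap_{G\succeq F}\big(\nabla q_G(z)+N_{F,G}\big),\qquad z\in\cl F.
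\end{equation}

\begin{lemma}{\bf(subgradients along a cell).}\label{cell} Every cell $F$ has the following properties.

{\bf(i)} $D_F=\partial\theta$ on $F$. On $\cl F$ the mapping $D_F$ is nonempty-valued and Lipschitzian in the Hausdorff distance, and $D_G(z)\subset D_F(z)$ whenever $G\succeq F$.

{\bf(ii)} $D_F(z)-D_F(z)\subset E_F^\perp$ for $z\in\cl F$. For $z,z'\in F$ and $\lm\in\partial\theta(z)$ we have
$$
\theta(z')=\theta(z)+\la\lm,z'-z\ra+\tfrac12\la Q_F(z'-z),z'-z\ra.
$$

{\bf(iii)} $S(z)$ is the same subspace $S_F\subset E_F^\perp$ for all $z\in F$.

{\bf(iv)} There is $c>0$ such that, for every $z\in F$ and $\zeta\in S_F^\perp$, all $(z',\tau)\in F\times\R$ sufficiently close to $(z,0)$ satisfy
$$
\theta(z+\tau\zeta)+\theta(z'-\tau\zeta)\le\theta(z)+\theta(z')+c\|\tau\zeta\|\big(\|z'-z\|+\|\tau\zeta\|\big).
$$
\end{lemma}

\begin{proof}
For $z\in F$, convexity shows that $\lm\in\partial\theta(z)$ if and only if $z$ minimizes $\theta-\la\lm,\cdot\ra$ on $\cl G$ for all $G\succeq F$. This means $\lm\in D_F(z)$. The graph of $D_F$ is a convex polyhedron. Hence its domain is closed, and so equals $\cl F$, and $D_F$ is Lipschitzian there \cite[Example~9.35]{rw}. Continuity of $D_G$ and closedness of the graph of $\partial\theta$ give $D_G\subset\partial\theta=D_F$ on $F$. This inclusion extends to $\cl F$ by continuity, which proves (i). Assertion (ii) follows from the term $G=F$ in \eqref{D}, since $N_{F,F}=E_F^\perp$.

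Given $z,z'\in F$, write $z=tz'+(1-t)z''$ with $z''\in F$ and $0<t<1$. Then $tD_F(z')+(1-t)D_F(z'')\subset D_F(z)$, so $S(z')\subset S(z)$. Symmetry and (ii) give (iii).

To verify (iv), note that normals to $\dom\theta$ at $z$ are recession directions of $\partial\theta(z)$ and thus lie in $S_F$. Hence $\pm\zeta$ are tangent at $z$ to $\dom\theta$, and so to $\cl G_\pm$ for some cells $G_\pm\succeq F$. By polyhedrality, $z'\pm t\zeta\in\cl G_\pm$ for $z'\in F$ near $z$ and small $t\ge0$. Since $\zeta\perp S(z')$, we get
$$
\theta(z'\pm t\zeta)=\theta(z')\pm t\la\lm',\zeta\ra+\tfrac12t^2\la Q_{G_\pm}\zeta,\zeta\ra\quad\text{for all }\lm'\in\partial\theta(z').
$$
Use this at $z$ and at $z'$, with subgradients that satisfy $\|\lm-\lm'\|\le c\|z-z'\|$ by (i), and add.
\end{proof}

Let $\theta$ be CPWL, that is, $\theta(z)=\max_i\{\la a_i,z\ra-\alpha_i\}$ on the polyhedron given by $\la d_t,z\ra\le\beta_t$. Then we take as cells the nonempty sets on which the active index sets $K$ of the maximum and $I$ of the inequalities are fixed. In this case
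\begin{equation}\label{cpwl}
Q_F=0,\qquad S_F=E_F^\perp,\qquad D_F(z)=\conv\{a_i: i\in K\}+\cone\{d_t: t\in I\}.
\end{equation}

We turn to \eqref{P}. As the results are local, let $\ph_0$ and $\Phi$ be $\mathcal C^2$-smooth on all of $\R^n\times\R^d$. Write $p=(x,w)$ and
\begin{gather*}
A(p):=\nabla_x\Phi(p),\qquad L(p,\lm):=\ph_0(p)+\la\lm,\Phi(p)\ra,\\
\Lambda(p,v):=\{\lm\in\partial\theta(\Phi(p)):\nabla_xL(p,\lm)=v\},\qquad\Gamma:=\{(p,v):\Lambda(p,v)\ne\emptyset\}.
\end{gather*}
Fix $(\op,\ov)=(\ox,\ow,\ov)\in\Gamma$, and put $\oz:=\Phi(\op)$ and $\oA:=A(\op)$. For $\gamma>0$ let
$$
m_\gamma(w,v):=\inf_{\|x-\ox\|\le\gamma}\{\ph(x,w)-\la v,x\ra\},\qquad
M_\gamma(w,v):=\argmin_{\|x-\ox\|\le\gamma}\{\ph(x,w)-\la v,x\ra\},
$$
where $M_\gamma(w,v):=\emptyset$ if the infimum is $\infty$. The point $\ox$ is a {\em fully stable} local minimizer of $\mathcal P(\ow,\ov)$ if, for some $\gamma>0$, we have $M_\gamma(\ow,\ov)=\{\ox\}$ and both $M_\gamma$ and $m_\gamma$ are single-valued and Lipschitzian around $(\ow,\ov)$. It is {\em tilt-stable} if this holds with $w$ frozen at $\ow$.

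With $C(w):=\{x:\Phi(x,w)\in\dom\theta\}$, our {\em standing assumption} is the property called Robinson stability in \cite{gm17}:
\begin{itemize}
\item[{\bf RS:}] There is $\kappa_0>0$ such that $\dist(x;C(w))\le\kappa_0\dist(\Phi(x,w);\dom\theta)$ for all $(x,w)$ near $\op$.
\end{itemize}
This is automatic for finite $\theta$. By \cite[Theorem~2.87]{bs}, it follows from Robinson's qualification
\begin{equation}\label{rcq}
N(\oz;\dom\theta)\cap\ker\oA^*=\{0\},
\end{equation}
which in turn follows from ND. With $w$ frozen, RS is the metric subregularity constraint qualification (MSCQ). We also use {\em uniform growth} with a constant $\sigma\in\R$ of either sign:
\begin{itemize}
\item[{\bf UG$_\sigma$:}] There is $\delta>0$ such that
$$
\ph(x',w)\ge\ph(x,w)+\la v,x'-x\ra+\tfrac\sigma2\|x'-x\|^2
$$
whenever $(x,w,v)\in\Gamma$ and $\|x-\ox\|,\|x'-\ox\|,\|w-\ow\|,\|v-\ov\|\le\delta$.
\end{itemize}
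Adding two such inequalities gives
\begin{equation}\label{mono}
\la v'-v,x'-x\ra\ge\sigma\|x'-x\|^2\quad\text{for }(x,w,v),(x',w,v')\in\Gamma\text{ near }(\op,\ov).
\end{equation}

The next two lemmas are versions of known facts. See \cite{gm17,mms} for bounded multipliers and \cite{lpr,mn,mnr} for the link between growth and stability. We include proofs, since we need them under RS rather than \eqref{rcq}.

\begin{lemma}{\bf(consequences of Robinson stability).}\label{rs} There are $c_0,\rho,r_0>0$ such that the following hold.

{\bf(i)} For all $(x,w)$ near $\op$ and $z\in\dom\theta$ near $\oz$ there is $y\in\R^n$ with
$$
\|y-x\|\le c_0\|\Phi(x,w)-z\|,\qquad\ph(y,w)\le\ph_0(x,w)+\theta(z)+c_0\|\Phi(x,w)-z\|.
$$

{\bf(ii)} For $(x,w,v)$ near $(\op,\ov)$, the vector $v$ is a regular subgradient of $\ph(\cdot,w)$ at $x$ if and only if $(x,w,v)\in\Gamma$. In this case $\Lambda(x,w,v)\cap\rho\B\ne\emptyset$.

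{\bf(iii)} Condition $\UG_{-r_0}$ holds.
\end{lemma}

\begin{proof}
For (i), project $x$ onto $C(w)$ and use RS together with the Lipschitz continuity of $\ph_0$, $\Phi$, and $\theta|_{\dom\theta}$ on bounded sets. If $\lm\in\Lambda(x,w,v)$, then convexity gives
\begin{equation}\label{low}
\ph(x',w)-\ph(x,w)\ge L(x',w,\lm)-L(x,w,\lm),
\end{equation}
so $v$ is a regular subgradient. Conversely, let $v$ be one, and put $z:=\Phi(p)$. Take $u\in\R^n$ and $\zeta$ with $z+\zeta\in\dom\theta$. Apply (i) to $(x+tu,w)$ and $z+t\zeta$, insert the resulting point into the regular subgradient inequality, divide by $t$, and let $t\downarrow0$. With $\rho:=c_0(2+\|\ov\|)$, the convexity of $\theta$ yields
$$
\la\nabla_x\ph_0(p)-v,u\ra+\theta(z+\zeta)-\theta(z)+\rho\|A(p)u-\zeta\|\ge0.
$$
Thus this convex function of $(u,\zeta)$ is minimal at the origin, and the sum rule provides $\lm\in\Lambda(p,v)\cap\rho\B$. Finally, (iii) follows from \eqref{low} with $\|\lm\|\le\rho$ and Taylor's formula.
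\end{proof}

This proof does not use $(\op,\ov)\in\Gamma$. Hence, under RS, that inclusion holds whenever $\ox$ is a local minimizer of $\mathcal P(\ow,\ov)$.

\begin{lemma}{\bf(uniform growth and H\"olderian stability).}\label{growth} Let $\sigma>0$.

{\bf(i)} If $\UG_\sigma$ holds, then for every small $\gamma>0$ the function $m_\gamma$ is Lipschitzian around $(\ow,\ov)$, and there $M_\gamma=\{\xi\}$ with $\xi(\ow,\ov)=\ox$ and
\begin{equation}\label{hold}
\|\xi(w,v)-\xi(w',v')\|\le\sigma^{-1}\|v-v'\|+c\|w-w'\|^{1/2}.
\end{equation}

{\bf(ii)} Suppose that for some $\gamma>0$ we have $M_\gamma=\{\xi\}$ around $(\ow,\ov)$, where $\xi$ is continuous, is $\sigma^{-1}$-Lipschitzian in $v$, and satisfies $\xi(\ow,\ov)=\ox$. Then $\nabla_vm_\gamma=-\xi$, the set $\Gamma$ is given near $(\op,\ov)$ by $x=\xi(w,v)$, and $\UG_\sigma$ holds.
\end{lemma}

\begin{proof}
(i) Take a small $\gamma\le\delta$. Lemma~\ref{rs}(i), applied to $(\ox,w)$ and $\oz$, shows that $M_\gamma(w,v)\ne\emptyset$ near $(\ow,\ov)$ and that $\limsup m_\gamma(w,v)\le\ph(\op)-\la\ov,\ox\ra$ as $(w,v)\to(\ow,\ov)$. By lower semicontinuity and $\UG_\sigma$, the minimizers converge to $\ox$. They are therefore interior to the ball, give points of $\Gamma$, and are unique by $\UG_\sigma$. Applying Lemma~\ref{rs}(i) to $(\xi(w,v),w')$ and $\Phi(\xi(w,v),w)$, we find $y$ with $\|y-\xi(w,v)\|\le c\|w-w'\|$ and
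$$
m_\gamma(w',v)+\tfrac\sigma2\|y-\xi(w',v)\|^2\le\ph(y,w')-\la v,y\ra\le m_\gamma(w,v)+c\|w-w'\|.
$$
By symmetry $m_\gamma$ is Lipschitzian in $w$, and the H\"older estimate in $w$ follows. The estimate in $v$ comes from \eqref{mono}, and $m_\gamma$ is clearly Lipschitzian in $v$.

(ii) For $w$ near $\ow$, the function $f:=-m_\gamma(w,\cdot)$ is finite and convex, and $\xi(w,\cdot)$ is a continuous selection of $\partial f$ near $\ov$. Hence it equals $\nabla f$ there. Let $x=\xi(w,v)$, let $x'$ be near $\ox$, and put $v':=v+\sigma(x'-x)$. Then
$$
\ph(x',w)\ge\la v',x'\ra-f(v')\ge\la v',x'\ra-f(v)-\la x,v'-v\ra-\tfrac1{2\sigma}\|v'-v\|^2.
$$
The right-hand side equals $\ph(x,w)+\la v,x'-x\ra+\frac\sigma2\|x'-x\|^2$.

By Lemma~\ref{rs}(ii), $(\xi(w,v),w,v)\in\Gamma$. It remains to show that every $(x,w,v)\in\Gamma$ near $(\op,\ov)$ has this form. Fix $r>r_0$ and put $v':=(I+r\partial f)^{-1}(v+rx)$. The resolvent is nonexpansive, so $\|v'-v\|\le r\|x-\xi(w,v)\|$ is small. Thus $x':=\xi(w,v')$ satisfies $v'-v=-r(x'-x)$. Now \eqref{mono} with the constant $-r_0$ forces $x'=x$ and $v'=v$.
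\end{proof}

We will also use an elementary fact:
\begin{equation}\label{ker}
\text{if }T_k\to T\text{ are linear maps with }\operatorname{rank}T_k=\operatorname{rank}T,\text{ then }\ker T_k\to\ker T.
\end{equation}

\section{Active Cells, Bounded Solvability and Lipschitz Continuity}

This section determines when the exponent $1/2$ in \eqref{hold} can be replaced by $1$. We first single out the cells visited by perturbed solutions. For a cell $F$ with $\oz\in\cl F$, put
$$
\Lambda_F:=\{\lm\in D_F(\oz):\nabla_xL(\op,\lm)=\ov\}.
$$
We call $F$ {\em active} if $\op\in\cl\Phi^{-1}(F)$ and $\Lambda_F\ne\emptyset$. It is {\em maximal} if it is $\preceq$-maximal among the active cells. The cell containing $\oz$ is always active. Let $\Gamma_F:=\{(p,v)\in\Gamma:\Phi(p)\in F\}$.

\begin{lemma}{\bf(active cells and nearby stationary points).}\label{act}
If $(p_k,v_k)\to(\op,\ov)$ in $\Gamma_F$ and $\lm_k\in\Lambda(p_k,v_k)$, then all cluster points of $(\lm_k)$ lie in $\Lambda_F$. Near $(\op,\ov)$, the set $\Gamma$ is the union of the sets $\Gamma_F$ over the active cells. Conversely, if $\lm\in\Lambda_F$ and $p_k\to\op$ in $\Phi^{-1}(F)$, then there are $\lm_k\in\ri\partial\theta(\Phi(p_k))$ with $\lm_k\to\lm$ and $\nabla_xL(p_k,\lm_k)\to\ov$.
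\end{lemma}

\begin{proof}
The first and last assertions follow from the continuity of $D_F$ in Lemma~\ref{cell}(i). The second follows from the first, because there are finitely many cells and multipliers can be chosen in $\rho\B$.
\end{proof}

\begin{definition}{\bf(bounded solvability).}\label{bsc} We say that {\sc BSC} holds if there are $\kappa\ge0$ and a neighborhood $U$ of $\op$ with the following property. For every active cell $F$, every $p\in U\cap\Phi^{-1}(F)$, and every $h\in\R^d$, the linear system
\begin{equation}\label{lin}
\nabla_x\Phi(p)u+\nabla_w\Phi(p)h\in S_F^\perp
\end{equation}
either has no solution $u$ or has a solution with $\|u\|\le\kappa\|h\|$.
\end{definition}

Condition BSC is trivial if $\Phi$ does not depend on $w$. It also holds if
\begin{equation}\label{cr}
\dim A(p)^*S_F=\dim\oA^*S_F\quad\text{for all active $F$ and all $p\in\Phi^{-1}(F)$ near $\op$},
\end{equation}
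since the positive singular values of $A(p)^*|_{S_F}$ then stay away from zero. Both ND and, for NLPs, the partial CRCQ imply \eqref{cr}. In general, BSC allows the rank to jump.

We will be able to compare only solutions that lie over the same cell. The following standard fact of real analysis shows that this suffices.

\begin{lemma}{\bf(Lipschitz estimate from a finite partition).}\label{meas} Let $t\mapsto x_t\in\R^n$ be continuous on $[0,T]$, and let $[0,T]$ be partitioned into finitely many Borel sets. Suppose that $\|x_s-x_t\|\le\ell|s-t|$ for each $t$ and all $s$ in the same set that are sufficiently close to $t$. Then $\|x_T-x_0\|\le\ell T$.
\end{lemma}

\begin{proof}
For a set $J$ of the partition, let $J_i$ consist of those $t\in J$ for which the estimate holds for all $s\in J$ with $|s-t|<1/i$. The sets $J_i$ are relatively closed in $J$ and cover it. Intersecting them with intervals of length less than $1/i$ and removing overlaps, we split $[0,T]$ into countably many Borel sets on each of which $x_t$ is $\ell$-Lipschitzian. For a unit vector $a$, the range of $t\mapsto\la a,x_t\ra$ is therefore an interval of measure at most $\ell T$.
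\end{proof}

The Lipschitz estimate in the next proof uses a two-sided comparison of minimizers, a familiar device of perturbation theory \cite[Section~4.4]{bs}.

\begin{theorem}{\bf(full stability via uniform growth and BSC).}\label{A} The point $\ox$ is a fully stable local minimizer of $\mathcal P(\ow,\ov)$ if and only if {\rm BSC} holds and $\UG_\sigma$ holds for some $\sigma>0$.
\end{theorem}

\begin{proof}
{\em Necessity.} Let $M_\gamma=\{\xi\}$ have Lipschitz constant $\ell>0$. By Lemma~\ref{growth}(ii), $\UG_{1/\ell}$ holds and $\Gamma$ is locally the graph of $\xi$. Let $F$ be active, and let $p=(x,w)$ be near $\op$ with $z:=\Phi(p)\in F$. Lemma~\ref{act} gives $\lm\in\ri\partial\theta(z)$ such that $v:=\nabla_xL(p,\lm)$ is near $\ov$. Hence $x=\xi(w,v)$.

Suppose that $u$ solves \eqref{lin}, and put $\zeta:=\nabla\Phi(p)(u,h)\in S_F^\perp$. Take $t_k\downarrow0$, $x_k:=\xi(w+t_kh,v)$, and $\lm_k\in\Lambda(x_k,w+t_kh,v)\cap\rho\B$. Along a subsequence, $(x_k-x)/t_k\to u'$ with $\|u'\|\le\ell\|h\|$, and $\lm_k\to\lm'\in\Lambda(p,v)$. Let $\zeta':=\nabla\Phi(p)(u',h)$. Monotonicity of $\partial\theta$ gives in the limit
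$$
\la\lm'-\mu,\zeta'\ra\ge0\quad\text{for all }\mu\in\partial\theta(z).
$$
Since $\lm'-\lm\in S_F\cap\ker A(p)^*$, we also have
$$
\la\lm'-\lm,\zeta'\ra=\la\lm'-\lm,\zeta+A(p)(u'-u)\ra=0.
$$
So $\la\cdot,\zeta'\ra$ attains its maximum over $\partial\theta(z)$ at the relative interior point $\lm$, and is therefore constant on this set. Thus $u'$ solves \eqref{lin}, and BSC holds with $\kappa=\ell$.

{\em Sufficiency.} By Lemma~\ref{growth}(i), it remains to show that $\xi$ is Lipschitzian in $w$, uniformly in $v$. Fix $v$ near $\ov$ and a segment $w_t=w_0+th$, $0\le t\le T$, near $\ow$ with $\|h\|=1$. Put $x_t:=\xi(w_t,v)$ and $p_t:=(x_t,w_t)$. Partition $[0,T]$ into the Borel sets
$$
J_{F,j}:=\big\{t:\Phi(p_t)\in F,\ \dim\big(S_F\cap\ker A(p_t)^*\big)=j\big\},
$$
where only active cells occur by Lemma~\ref{act}. Fix $t\in J_{F,j}$ and a sequence $t_k\to t$ in $J_{F,j}$ with $\tau_k:=t_k-t\ne0$. Write $p=(x,w)$ and $p_k=(x_k,w_k)$ for the corresponding points, and $z$ and $z_k$ for their images under $\Phi$. Put $\Delta_k:=\|p_k-p\|\ge|\tau_k|$. By Lemma~\ref{meas}, it suffices to prove that $\Delta_k\le c|\tau_k|$ for large $k$, with $c$ independent of $v$, of the segment, of $t$, and of the sequence.

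{\em Step 1: system \eqref{lin} is solvable.} By \eqref{hold}, $\Delta_k^2=O(|\tau_k|)$. Hence $R_k:=\frac12\nabla^2\Phi(p)[p_k-p,p_k-p]=O(|\tau_k|)$, and Taylor expansions at $p$ and at $p_k$ give
\begin{align*}
z_k-z&=\nabla\Phi(p)(p_k-p)+R_k+o(|\tau_k|),\\
z_k-z&=\nabla\Phi(p_k)(p_k-p)-R_k+o(|\tau_k|).
\end{align*}
Let $s\in S_F\cap\ker A(p)^*$. By \eqref{ker}, there are $s_k\to s$ with $s_k\in S_F\cap\ker A(p_k)^*$. Both $s$ and $s_k$ are orthogonal to $z_k-z\in E_F$. Pairing the first expansion with $s$ and the second with $s_k$, and adding, we obtain
$$
0=\tau_k\la s,\nabla_w\Phi(p)h\ra+\tau_k\la s_k,\nabla_w\Phi(p_k)h\ra+\la s-s_k,R_k\ra+o(|\tau_k|).
$$
Dividing by $\tau_k$ and passing to the limit gives $\la s,\nabla_w\Phi(p)h\ra=0$. Therefore
$$
\nabla_w\Phi(p)h\in\big(S_F\cap\ker A(p)^*\big)^\perp=S_F^\perp+A(p)\R^n.
$$

{\em Step 2: the estimate.} By Step~1 and BSC, there is $e=(u,h)$ with $\|u\|\le\kappa$ and $\zeta:=\nabla\Phi(p)e\in S_F^\perp$. Below, $k$ is large and $c$ depends only on $\kappa$, $\sigma$, $c_0$, $\ov$, $\theta$, and local bounds on the first two derivatives of the data. Taylor's formula and Lemma~\ref{cell}(iv) give
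\begin{gather*}
\|\Phi(p+\tau_ke)-(z+\tau_k\zeta)\|+\|\Phi(p_k-\tau_ke)-(z_k-\tau_k\zeta)\|\le c|\tau_k|\Delta_k,\\
\ph_0(p+\tau_ke)+\ph_0(p_k-\tau_ke)\le\ph_0(p)+\ph_0(p_k)+c|\tau_k|\Delta_k,\\
\theta(z+\tau_k\zeta)+\theta(z_k-\tau_k\zeta)\le\theta(z)+\theta(z_k)+c|\tau_k|\Delta_k.
\end{gather*}
The parameter components of $p+\tau_ke$ and $p_k-\tau_ke$ are $w_k$ and $w$, respectively. So Lemma~\ref{rs}(i) provides $y_k$ and $y_k'$ with
\begin{gather*}
\|y_k-x-\tau_ku\|+\|y_k'-x_k+\tau_ku\|\le c|\tau_k|\Delta_k,\\
\ph(y_k,w_k)+\ph(y_k',w)\le\ph(p)+\ph(p_k)+c|\tau_k|\Delta_k.
\end{gather*}
On the other hand, $\UG_\sigma$ at $(p_k,v)$ and $(p,v)$ gives
$$
\ph(y_k,w_k)+\ph(y_k',w)\ge\ph(p)+\ph(p_k)+\la v,y_k+y_k'-x-x_k\ra+\tfrac\sigma2\|y_k-x_k\|^2.
$$
Since $\|y_k+y_k'-x-x_k\|\le c|\tau_k|\Delta_k$, it follows that $\|y_k-x_k\|^2\le c|\tau_k|\Delta_k$. Finally, $\Delta_k\le\|y_k-x_k\|+c|\tau_k|$ and $|\tau_k|\le\Delta_k$. Hence $\Delta_k^2\le c|\tau_k|\Delta_k$, as required.
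\end{proof}

\section{Full Stability in Degenerate Composite Optimization}

We now express uniform growth via the data. Put
$$
H_F(p,\lm):=\nabla^2_{xx}L(p,\lm)+A(p)^*Q_FA(p),\qquad\mathcal S_F:=\{u\in\R^n:\oA u\in E_F\}.
$$

\begin{definition}{\bf(cellwise SSOSC).}\label{ssosc} The {\sc cellwise SSOSC} holds if for every maximal cell $F$ there is $\lm\in\Lambda_F$ such that
$$
\la H_F(\op,\lm)u,u\ra>0\quad\text{for all }0\ne u\in\mathcal S_F.
$$
\end{definition}

We will see that the choice of $\lm\in\Lambda_F$ does not matter, so there is one test for each maximal cell. With $\inf\emptyset:=\infty$, define
$$
\sigma_*:=\inf\big\{\la H_F(\op,\lm)u,u\ra: F\text{ maximal},\ \lm\in\Lambda_F,\ u\in\mathcal S_F,\ \|u\|=1\big\}.
$$

Suppose that $(p,v)=(x,w,v)\in\Gamma_F$, $\Phi(x_k,w)\in F$, and $(x_k-x)/t_k\to u$ with $0\ne t_k\to0$. Then $A(p)u\in E_F$. Moreover, Lemma~\ref{cell}(ii) and Taylor's formula for $L$ give
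\begin{equation}\label{quot}
\lim_{k\to\infty}\frac{\ph(x_k,w)-\ph(x,w)-\la v,x_k-x\ra}{t_k^2/2}=\la H_F(p,\lm)u,u\ra\quad\text{for every }\lm\in\Lambda(p,v).
\end{equation}

Call $(p,v)\in\Gamma_F$ {\em inner} if $\Gamma_F$ is a neighborhood of it in $\Gamma$. Every other point of $\Gamma_F$ is a limit of points of $\Gamma_G$ for some $G\succ F$. By Lemma~\ref{act}, if $F$ is maximal, then all points of $\Gamma_F$ near $(\op,\ov)$ are inner. The next lemma is in the spirit of the theory of identifiable sets of Drusvyatskiy and Lewis \cite{dl}.

\begin{lemma}{\bf(structure at inner points).}\label{inner} Let $\UG_\sigma$ hold with $\sigma>0$, and let $(p,v)\in\Gamma_F$ be an inner point sufficiently close to $(\op,\ov)$.

{\bf(i)} We have $(p,v+A(p)^*s)\in\Gamma$ for all small $s\in E_F^\perp$.

{\bf(ii)} If $A(p)u\in E_F$, then $\la H_F(p,\lm)u,u\ra\ge\sigma\|u\|^2$ for all $\lm\in\Lambda(p,v)$, and
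$$
\la s,\nabla^2_{xx}\Phi(p)[u,u]\ra=0\quad\text{for all }s\in E_F^\perp\cap\ker A(p)^*.
$$
\end{lemma}

\begin{proof}
(i) Let $x':=\xi(w,v+A(p)^*s)$. For small $s$ we have $\Phi(x',w)\in F$, so $\la s,\Phi(x',w)-\Phi(x,w)\ra=0$. By \eqref{mono} and Taylor's formula,
$$
\sigma\|x'-x\|^2\le\la s,A(p)(x'-x)\ra\le c\|s\|\,\|x'-x\|^2.
$$
Hence $x'=x$ when $s$ is small.

(ii) The function $\psi:=\ph(\cdot,w)-\ph(x,w)-\la v,\cdot-x\ra$ is nonnegative on $\ox+\delta\B$. Apply Lemma~\ref{rs}(i) to $(x+tu,w)$ and $\Phi(p)+tA(p)u\in F$ with $t\downarrow0$. In view of Lemma~\ref{cell}(ii), we get $y_t=x+tu+O(t^2)$ with $\psi(y_t)\le ct^2$. Let $x_t$ minimize $\psi+\frac1{2t}\|\cdot-y_t\|^2$ over $\ox+\delta\B$. Then $\|x_t-y_t\|^2\le2ct^3$. Thus $(x_t-x)/t\to u$, and $v_t:=v-(x_t-y_t)/t$ converges to $v$ and is a regular subgradient of $\ph(\cdot,w)$ at $x_t$.

By Lemma~\ref{rs}(ii), $(x_t,w,v_t)\in\Gamma$. Since $(p,v)$ is inner, $\Phi(x_t,w)\in F$ for small $t$. The first claim now follows from \eqref{quot} and $\UG_\sigma$. The second follows by expanding $\la s,\Phi(x_t,w)-\Phi(x,w)\ra=0$ to second order.
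\end{proof}

The following alternative takes the place of a constant rank assumption. Its point is that a jump of rank makes the set of admissible tilts thin in some direction.

\begin{lemma}{\bf(rank alternative).}\label{alt} Let $\UG_\sigma$ hold with $\sigma>0$, and let $(p_k,v_k)\to(\op,\ov)$ in $\Gamma_F$. Along a subsequence, one of the following holds.

{\bf(a)} Each $v_k$ is a convex combination of vectors $v_k^\pm\to\ov$ such that $(p_k,v_k^\pm)\in\Gamma_F$ are not inner.

{\bf(b)} Each $(p_k,v_k)$ is inner, $\{u:A(p_k)u\in E_F\}\to\mathcal S_F$, and for every $u\in\mathcal S_F$ the number $\la H_F(\op,\lm)u,u\ra$ does not depend on $\lm\in\Lambda_F$.
\end{lemma}

\begin{proof}
If infinitely many of the points are not inner, then (a) holds with $v_k^\pm=v_k$. So assume that all are inner, and write $A_k:=A(p_k)$. We may also assume that $\dim A_k^*E_F^\perp$ is constant. It is then at least $\dim\oA^*E_F^\perp$.

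If the two dimensions agree, then \eqref{ker} gives $\{u:A_ku\in E_F\}\to\mathcal S_F$ and $E_F^\perp\cap\ker A_k^*\to E_F^\perp\cap\ker\oA^*$. Passing to the limit in Lemma~\ref{inner}(ii), we get $\la s,\nabla^2_{xx}\Phi(\op)[u,u]\ra=0$ for all $u\in\mathcal S_F$ and $s\in E_F^\perp\cap\ker\oA^*$. The latter subspace contains $\Lambda_F-\Lambda_F$ by Lemma~\ref{cell}(ii), so (b) holds.

Otherwise there are unit vectors $e_k\in A_k^*E_F^\perp$ orthogonal to $\oA^*E_F^\perp$. The set $J_k:=\{t:(p_k,v_k+te_k)\in\Gamma\}$ is a closed interval containing $0$, because $\partial\theta(\Phi(p_k))$ is a polyhedron. Fix a small $\varepsilon>0$. For large $k$ and $t\in J_k\cap[-\varepsilon,\varepsilon]$, choose multipliers $\lm,\lm'\in\rho\B$ for $v_k$ and $v_k+te_k$. Since $\lm'-\lm\in E_F^\perp$,
$$
|t|=|\la e_k,A_k^*(\lm'-\lm)\ra|=|\la e_k,(A_k-\oA)^*(\lm'-\lm)\ra|\le2\rho\|A_k-\oA\|\to0.
$$
Hence $J_k=[t_k^-,t_k^+]$ for large $k$, with $t_k^\pm\to0$. By Lemma~\ref{inner}(i), the points $(p_k,v_k+t_k^\pm e_k)$ are not inner. This gives (a).
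\end{proof}

\begin{theorem}{\bf(exact constant of uniform growth).}\label{B} If $F$ is maximal, then the quadratic form of $H_F(\op,\lm)$ on $\mathcal S_F$ does not depend on $\lm\in\Lambda_F$. Moreover, $\UG_\sigma$ holds for every $\sigma<\sigma_*$ and fails for every $\sigma>\sigma_*$.
\end{theorem}

\begin{proof}
Adding $\frac r2\|x-\ox\|^2$ to $\ph_0$ transforms $\Gamma$ by the homeomorphism $(x,w,v)\mapsto(x,w,v+r(x-\ox))$. It leaves RS, the active cells, $\Lambda_F$, and $\mathcal S_F$ unchanged. It adds $rI$ to $H_F$ and turns $\UG_\sigma$ into $\UG_{\sigma+r}$. By Lemma~\ref{rs}(iii), we may thus assume that uniform growth holds with some positive constant and that the number $\sigma$ under consideration is positive.

{\em Step 1: maximal cells.} Suppose that $\UG_\sigma$ holds, $F$ is maximal, and $\lm\in\Lambda_F$. Lemma~\ref{act} gives $(p_k,v_k)\to(\op,\ov)$ in $\Gamma_F$ and $\lm_k\in\Lambda(p_k,v_k)$ with $\lm_k\to\lm$. Maximality excludes case (a) of Lemma~\ref{alt}, so (b) holds, which proves the first assertion. Passing to the limit in Lemma~\ref{inner}(ii) gives $\la H_F(\op,\lm)u,u\ra\ge\sigma\|u\|^2$ on $\mathcal S_F$. Hence $\sigma\le\sigma_*$.

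{\em Step 2: arbitrary active cells.} Let $F$ be active and let $u\in\mathcal S_F$ be a unit vector. On $\Gamma$ near $(\op,\ov)$ define
$$
b(p,v):=\max\big\{\la H_F(\op,\lm)u,u\ra:\lm\in\Lambda(p,v)\cap\rho\B\big\}.
$$
This function is upper semicontinuous, and it is concave in $v$. If $G\succeq F$, then $u\in\mathcal S_G$, and replacing $F$ by $G$ does not change $b$. We claim that
\begin{equation}\label{claim}
\liminf_{k\to\infty}b(p_k,v_k)\ge\sigma_*\quad\text{whenever }(p_k,v_k)\to(\op,\ov)\text{ in }\Gamma_F.
\end{equation}
Arguing by downward induction in the finite order $\preceq$, suppose that the claim holds for all active $G\succ F$. Pass to a subsequence that realizes the lower limit, and apply Lemma~\ref{alt}.

In case (a), upper semicontinuity provides points within distance $1/k$ of $(p_k,v_k^\pm)$ that lie in sets $\Gamma_G$ with $G\succ F$ and at which $b\le b(p_k,v_k^\pm)+1/k$. These cells $G$ are active for large $k$. The induction hypothesis gives $\liminf b(p_k,v_k^\pm)\ge\sigma_*$, and \eqref{claim} follows by concavity.

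In case (b), Lemma~\ref{act} shows that $\lim b(p_k,v_k)=\la H_F(\op,\lm)u,u\ra$ for some $\lm\in\Lambda_F$, and hence for every such $\lm$. Choose a maximal cell $G\succeq F$. By Lemma~\ref{cell}(i), $\emptyset\ne\Lambda_G\subset\Lambda_F$. Taking $\lm\in\Lambda_G$ proves \eqref{claim}.

{\em Step 3: growth.} Let $0<\sigma<\sigma_*$. For all $(p,v)\in\Gamma_F$ near $(\op,\ov)$ we have
\begin{equation}\label{unif}
A(p)u\in E_F\ \Longrightarrow\ \la H_F(p,\lm)u,u\ra\ge\sigma\|u\|^2\ \text{ for some }\lm\in\Lambda(p,v).
\end{equation}
Otherwise there would be violating points $(p_k,v_k)\to(\op,\ov)$ and unit vectors $u_k\to u\in\mathcal S_F$. The function $b$ built from this $u$ would satisfy $\limsup b(p_k,v_k)\le\sigma$, contrary to \eqref{claim}.

Fix $w$ near $\ow$ and a segment $v_t=v_0+te$ near $\ov$. The curve $x_t:=\xi(w,v_t)$ is Lipschitzian by \eqref{hold}. A subset of $\R$ has at most countably many isolated points. So for almost every $t$ the derivative $u:=\dot x_t$ exists, and there are $s_k\to t$, $s_k\ne t$, such that $\Phi(x_{s_k},w)$ and $\Phi(x_t,w)$ lie in one cell $F$. Since $\nabla_vm_\gamma=-\xi$,
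$$
\ph(x_s,w)-\ph(x_t,w)-\la v_t,x_s-x_t\ra=\int_t^s\la e,x_s-x_\tau\ra\,d\tau=\tfrac12(s-t)^2\la e,u\ra+o\big((s-t)^2\big).
$$
Comparing this with \eqref{quot} and \eqref{unif} gives $\la e,u\ra\ge\sigma\|u\|^2$, so $\|u\|\le\|e\|/\sigma$. Thus $\xi$ is $\sigma^{-1}$-Lipschitzian in $v$ around $(\ow,\ov)$, and Lemma~\ref{growth}(ii) yields $\UG_\sigma$.
\end{proof}

We can now state the main result.

\begin{theorem}{\bf(characterization of full stability without nondegeneracy).}\label{main} Let $\theta$ be CPLQ, let $\ph_0$ and $\Phi$ be $\mathcal C^2$-smooth, let $\Lambda(\ox,\ow,\ov)\ne\emptyset$, and let {\rm RS} hold. Then $\ox$ is a fully stable local minimizer of $\mathcal P(\ow,\ov)$ if and only if both the cellwise {\rm SSOSC} and {\rm BSC} hold.

In this case, the infimum of the numbers $\ell$ such that $M_\gamma$ is $\ell$-Lipschitzian in $v$ on some neighborhood of $(\ow,\ov)$ equals $1/\sigma_*$, where $1/\infty:=0$.
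\end{theorem}

\begin{proof}
There are finitely many cells, so the first assertion of Theorem~\ref{B} shows that the cellwise SSOSC means $\sigma_*>0$. By the second assertion, this is equivalent to $\UG_\sigma$ for some $\sigma>0$. Now apply Theorem~\ref{A}. The formula for the infimum follows from Lemma~\ref{growth} and Theorem~\ref{B}.
\end{proof}

The same argument shows that the cellwise SSOSC alone characterizes the H\"olderian stability described in Lemma~\ref{growth}(i). Note also that BSC depends on $\ph_0$ only through $\ov-\nabla_x\ph_0(\op)$. If it fails, then no added curvature in the cost restores full stability.

To recover \cite[Theorem~4.1]{ms}, let $\theta$ be CPWL with the cells from \eqref{cpwl}, and assume ND. By \cite[Section~3]{ms}, ND means $S(\oz)\cap\ker\oA^*=\{0\}$. It implies \eqref{rcq}, \eqref{cr}, and the uniqueness of the multiplier $\bar\lm$, so RS and BSC hold.

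Near $\oz$, the cell of a point depends only on its projection onto $S(\oz)$, and by ND the composition of this projection with $\Phi(\cdot,\ow)$ is open at $\ox$. Hence a cell $F$ with $\oz\in\cl F$ is active exactly when it lies in $P:=(\partial\theta)^{-1}(\bar\lm)$. Since $\theta$ is affine on $P$, the active index sets are constant on $\ri P$, and $F=\ri P$ is the only maximal cell. Its subspace $E_F$ is the span of the critical cone $\{\zeta:\theta'(\oz;\zeta)=\la\bar\lm,\zeta\ra\}$. The single resulting test is the composite SSOSC of \cite{ms}.

The next consequence shows that, in semialgebraic families, the gap between tilt stability and full stability is confined to exceptional parameters. In contrast to the genericity theorems of \cite{dil}, the cost and the tilt are arbitrary, and the problem may be degenerate for every $w$.

\begin{corollary}{\bf(tilt stability implies full stability for generic parameters).}\label{gen} Let $\theta$ be CPLQ, and let $\Phi$ be semialgebraic and $\mathcal C^2$-smooth; {\rm RS} is not assumed. There is an open dense semialgebraic set $\Omega\subset\R^d$, depending only on $\theta$ and $\Phi$, with the following property. Let $\ow\in\Omega$, and let {\rm MSCQ} hold at $\ox\in C(\ow)$. Then, for every $\mathcal C^2$ function $\ph_0$ and every $\ov$, the point $\ox$ is a fully stable local minimizer of $\mathcal P(\ow,\ov)$ if and only if it is a tilt-stable one.
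\end{corollary}

\begin{proof}
We use two facts from \cite[Chapter~9]{bcr}. First, by Hardt's triviality theorem, the fibers of a semialgebraic set $Z\subset\R^N\times\R^d$ satisfy $(\cl Z)_w=\cl(Z_w)$ for all $w$ in an open dense semialgebraic set. Second, $\R^n\times\R^d$ has a finite semialgebraic Whitney stratification in which each $\Phi^{-1}(F)$ is a union of strata. By the semialgebraic Sard theorem, all $w$ in an open dense semialgebraic set are regular values of $\pi(x,w):=w$ on every stratum. Choose $\Omega$ so that the latter holds, and so that the first fact applies to all the sets $\Phi^{-1}(F)$ and to
$$
Z:=\big\{(x,\varepsilon,w):\varepsilon>0,\ \dist(\Phi(x,w);\dom\theta)<\varepsilon\dist(x;C(w))\big\}.
$$
RS fails exactly when $(\ox,0)\in(\cl Z)_{\ow}$, and MSCQ fails exactly when $(\ox,0)\in\cl(Z_{\ow})$. Hence RS holds.

Let $\ox$ be tilt-stable, so that $(\op,\ov)\in\Gamma$. By the first fact, freezing $w$ at $\ow$ does not change the active cells. Theorem~\ref{main}, applied to the frozen problem, therefore gives the cellwise SSOSC for the parametric one.

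Suppose that BSC fails. Then there are $p_k\to\op$ in one stratum $X\subset\Phi^{-1}(F)$ and unit vectors $h_k$ for which \eqref{lin} has no solution of norm at most $k$. We may assume that the tangent spaces $T_{p_k}X$ converge. By Whitney's condition (a), their limit contains the tangent space at $\op$ to the stratum through $\op$, so $\pi$ maps it onto $\R^d$. Hence there are bounded $u_k$ with $(u_k,h_k)\in T_{p_k}X$. But then $\nabla\Phi(p_k)(u_k,h_k)\in E_F\subset S_F^\perp$, a contradiction. Theorem~\ref{main} now gives full stability. The converse implication is obvious.
\end{proof}

\section{Full Stability in Degenerate Minimax Problems}

Consider the problem with $\mathcal C^2$ data
\begin{equation}\label{mm}
\text{minimize }\ \max_{1\le i\le l}\ph_i(x,w)-\la v,x\ra\quad\text{subject to }\ g_t(x,w)\le0,\quad t=1,\dots,r.
\end{equation}
It includes NLPs and the polyhedrally constrained minimax problems of \cite[Section~5]{ms}. The {\em pattern} of a feasible point $(x,w)$ is the pair $(K,I)$, where $K$ is the set of indices attaining the maximum and $I$ is the set of active constraints. A {\em multiplier supported in $(K,I)$} is a pair $(\lm,\mu)\ge0$ that vanishes outside $(K,I)$ and satisfies
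$$
\sum_i\lm_i=1,\qquad\sum_i\lm_i\nabla_x\ph_i(\op)+\sum_t\mu_t\nabla_xg_t(\op)=\ov.
$$
Call $(K,I)$ {\em active} if it supports a multiplier and is the pattern of feasible points arbitrarily close to $\op$, the point $\op$ itself being allowed.

\begin{theorem}{\bf(fully stable solutions to minimax problems).}\label{minimax} Let $\op$ be feasible for \eqref{mm}, and let its pattern support a multiplier. Assume {\rm RS} for the system $g(x,w)\le0$, which holds under the partial {\rm MFCQ} or in the absence of constraints. Then $\ox$ is a fully stable local minimizer if and only if the following two conditions hold.

{\bf(a)} For every inclusion-minimal active pattern $(K,I)$ and some, equivalently every, multiplier $(\lm,\mu)$ supported in it, the matrix $\sum_i\lm_i\nabla^2_{xx}\ph_i(\op)+\sum_t\mu_t\nabla^2_{xx}g_t(\op)$ is positive definite on
$$
\big\{u:\nabla_x(\ph_i-\ph_j)(\op)u=0\ \ (i,j\in K),\quad\nabla_xg_t(\op)u=0\ \ (t\in I)\big\}.
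$$

{\bf(b)} There is $\kappa\ge0$ such that, for every feasible $p$ near $\op$ whose pattern $(K,I)$ is active and every $h\in\R^d$, the system
$$
\nabla(\ph_i-\ph_j)(p)(u,h)=0\ \ (i,j\in K),\qquad\nabla g_t(p)(u,h)=0\ \ (t\in I)
$$
either has no solution $u$ or has one with $\|u\|\le\kappa\|h\|$.
\end{theorem}

\begin{proof}
Take $\ph_0=0$ and $\Phi=(\ph_1,\dots,\ph_l,g_1,\dots,g_r)$. Let $\theta(z,y):=\max_iz_i$ for $y\le0$, and $\theta(z,y):=\infty$ otherwise. The cells correspond to the patterns, and $\preceq$ is reverse inclusion. By \eqref{cpwl}, $\Lambda_F$ consists of the multipliers supported in $(K,I)$, and
$$
S_F^\perp=E_F=\{(z,y):z_i=z_j\ (i,j\in K),\ y_t=0\ (t\in I)\}.
$$
Thus (a) is the cellwise SSOSC and (b) is BSC. It remains to apply Theorems~\ref{B} and~\ref{main}.
\end{proof}

In both examples below, $x\in\R^2$, $w\in\R$, and $(\ox,\ow,\ov)=0$.

\begin{example}{\bf(full stability under a jump of rank).}\label{ex1} Let
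$$
\ph(x,w)=\tfrac\alpha2\|x\|^2+|x_1x_2-\eta(w)|,\qquad\eta\in\mathcal C^2,\quad\eta(0)=0.
$$
The $x$-gradient $(x_2,x_1)$ of the inner function vanishes only at $x=0$, so ND and \eqref{cr} fail. All three cells of $\theta=|\cdot|$ are active, and the two half-lines are maximal. Their tests give $\sigma_*=\alpha-1$.

BSC concerns the equation $x_2u_1+x_1u_2=\eta'(w)h$ at points with $x_1x_2=\eta(w)$. It imposes nothing at $x=0$ and reads $|\eta'(w)|\le\kappa\|x\|$ elsewhere. The infimum of $\|x\|^2$ over these nonzero $x$ is $2|\eta(w)|$. Therefore
$$
\ox=0\text{ is fully stable}\iff\alpha>1\ \text{ and }\ \eta'(w)^2\le c\,|\eta(w)|\text{ near }0\text{ for some }c>0.
$$
For $\alpha>1$, full stability holds when $\eta(w)=w^2$ and fails when $\eta(w)=w$. It also holds for $\eta=0$ and fails for $\eta(w)=e^{-1/w^2}\sin(1/w)$, whose simple zeros accumulate at $0$. So even the full Taylor series of the data at $\op$ does not decide full stability. Klatte and Kummer \cite{kk} observed a related phenomenon for canonically perturbed NLPs.
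\end{example}

\begin{example}{\bf(the parameterization selects the multipliers).}\label{ex2} Consider
$$
\text{minimize }\ \max\{x_1^2,\ \beta w^2-x_1^2\}-\la v,x\ra\quad\text{subject to }\ x_2-w\le0,\quad w-x_2\le0.
$$
Here RS holds, \eqref{rcq} fails, and $I=\{1,2\}$ at all feasible points. For $\beta=-1$ we have $K=\{1\}$ except at the origin. Condition (a) reduces to $2u_1^2>0$ for $u_1\ne0$, and (b) holds with $u=(0,h)$. Thus $\ox$ is fully stable, although the multiplier $\lm=(0,1)$, $\mu=0$ gives the negative form $-2u_1^2$. For $\beta=1$ the unperturbed problem is the same, but $K=\{2\}$ now gives an active pattern, and full stability fails.
\end{example}

\section{Conclusions}

Under Robinson stability, full stability in CPLQ composite optimization splits into two requirements. Finitely many Hessian tests govern uniform growth and give its exact constant. Bounded solvability of the linearized active equations governs the passage from H\"older to Lipschitz continuity in the parameter. The proofs rely on the cells of $\theta$ being flat. It remains to find the counterpart of BSC for arbitrarily parameterized second-order cone and semidefinite programs.

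\end{document}
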